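\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\CUE}{\mathrm{CUE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Rows and columns of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
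\maketitle

\begin{abstract}
Let $\XX$ be a determinantal point process (DPP) with a separable kernel, and let $I$ be a set of coordinates. The projection $\XX_I$ is known to be distributed as a superposition of independent DPPs, and so is the complementary projection $\XX_{I^c}$. We ask how these two decompositions fit together on one point pattern. For a product of two projection kernels, such as the Dirichlet kernel, we prove that they are the rows and the columns of a grid. The points can be placed in a rectangular array whose rows project to the components of $\XX_I$ and whose columns project to the components of $\XX_{I^c}$, all the components being mutually independent. We extend the construction to frequency sets with nested rows, to separable $L$-ensembles and to all $d$ coordinates at once. Among Fourier projection kernels, we characterize those which admit such an array. We also give an exact algorithm of cubic cost which computes one of the two decompositions, and so extracts independent replicates from a single design.
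\end{abstract}

\section*{Introduction}

A design for a computer experiment is a finite set of points in $[0,1]^d$, with one coordinate for each factor. It is chosen before one knows which factors matter, so its coordinate projections should be good designs too. When the runs are made in batches, the same is asked of each batch. This second requirement is the origin of sliced designs \cite{Qian12}.

Mazoyer, Coeurjolly and Amblard \cite{MCA20} addressed the first requirement with determinantal point processes (DPPs) whose kernel is a product $K_I\otimes K_{I^c}$ over a set $I$ of coordinates and its complement. They identified the law of the projected process $\XX_I$. If the two factors are projection kernels of ranks $n$ and $m$, then $\XX$ has $nm$ points and $\XX_I$ is distributed as the union of $m$ independent DPPs with kernel $K_I$, each having $n$ points. Their main example, the Dirichlet DPP, is studied further in \cite{CMA21}.

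This assumption is symmetric in $I$ and $I^c$. The same $nm$ points therefore fall into $m$ groups of $n$ when seen from one side, and into $n$ groups of $m$ when seen from the other. \emph{Are these groups the rows and the columns of a grid?} If so, the runs could be scheduled on $m$ days and $n$ machines in such a way that each day is an exact determinantal design for the factors in $I$, and each machine is one for the remaining factors.

The results of \cite{MCA20,CMA21} do not answer this, as they describe one projection at a time. The same is true of the related decompositions for moduli and powers of random eigenvalues \cite{Kostlan92,Rains03,Dubach18}. Our question prescribes three laws for one array: those of its rows, of its columns and of its set of entries. Such requirements may be incompatible for reasons akin to Bell's inequalities (see \cite{AMRS03}), and we give a two-point DPP for which they are. Lyons \cite[Question~2.8]{Lyons14} raised a different coupling problem with three prescribed laws, for orthogonal sums of kernels. To our knowledge, the present problem for tensor products has not been considered.

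Our main result, Theorem~\ref{thm:main}, answers the question positively for all projection kernels $K_I$ and $K_{I^c}$. Moreover, the $m+n$ projected rows and columns can be made mutually independent. For instance, the planar Dirichlet DPP can be assembled from the eigenvalues of $m+n$ independent Haar unitary matrices. Each matrix fills one row with abscissas or one column with ordinates, and only the order inside each row and column remains to be chosen. The crossing of rows and columns holds under a single identity on the eigenvalues, Assumption~\eqref{hyp:S}, which also covers every case where \cite{MCA20} identify $\XX_I$ as an $\alpha$-DPP.

The proof combines two known ideas. The first is the decomposition of antisymmetric functions of two blocks of variables, known as skew Howe duality \cite{Howe95}. Its probabilistic uses include random Young diagrams \cite{BNNS24}, and it is close to the construction of immanantal processes in \cite{DE00}. The second is Aaronson's coupling of two quantum measurements by a network flow \cite[Theorem~3]{Aaronson04}. The new step is to see the choice of rows and columns, and the choice of a matching between abscissas and ordinates, as two measurements of one product state.

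Section~\ref{sec:back} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:MC} returns to Monte-Carlo integration. All proofs are in the appendices.

\section{Background and notation}\label{sec:back}

\subsection{Determinantal point processes}

Let $B=B_1\times\dots\times B_d$ be a product of intervals of $\RR$, equipped with Lebesgue measure. We consider kernels
\[
K(z,z')=\sum_{j\in\NN}\lambda_j\,\varphi_j(z)\overline{\varphi_j(z')},
\]
where $\NN$ is countable, $(\varphi_j)$ is orthonormal in $L^2(B)$, $\lambda_j\in[0,1]$ and $\sum_j\lambda_j<\infty$. The notation $\XX\sim\DPP_B(K)$ means that the $k$th order intensity of $\XX$ is $\det[K(z_i,z_{i'})]_{i,i'\le k}$ for every $k$.

We use the following description of $\XX$ \cite[Theorem~7]{HKPV06}. Let $E\subseteq\NN$ contain each $j$ independently with probability $\lambda_j$. Then $N=|E|$ is almost surely finite. Given $E$, the process has $N$ points which, listed in uniform random order, have density
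\begin{equation}\label{eq:mixture}
\frac1{N!}\,\bigl|\det[\varphi_j(z_k)]_{k\le N,\ j\in E}\bigr|^2 .
\end{equation}
When all $\lambda_j$ are $0$ or $1$, $K$ is a \emph{projection kernel}. The set $E$ is then deterministic and we call it the \emph{frequency set} of $K$.

If $B=[0,1]$, $\varphi_j(z)=\e{2\ii\pi jz}$ and $E$ consists of $n$ consecutive integers, then \eqref{eq:mixture} is the law of the eigenangles, divided by $2\pi$, of an $n\times n$ Haar unitary matrix. We denote it by $\CUE(n)$.

\subsection{Projections and splittings}

Let $I$ be a non-empty proper subset of $\overline d=\{1,\dots,d\}$. As in \cite{MCA20}, $P_I$ is the projection onto $B_I=\prod_{i\in I}B_i$ and $\XX_I=P_I\XX$. We write $z=(u,v)$ with $u\in B_I$ and $v\in B_{I^c}$.

\medskip\noindent\textbf{Assumption \eqref{hyp:P}.} We have $\NN=\NN_I\times\NN_{I^c}$ and
\begin{equation}\label{hyp:P}\tag{$P[I]$}
\varphi_{(a,b)}(u,v)=\phi_a(u)\,\psi_b(v),
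\end{equation}
where $(\phi_a)_{a\in\NN_I}$ and $(\psi_b)_{b\in\NN_{I^c}}$ are orthonormal in $L^2(B_I)$ and $L^2(B_{I^c})$.

\medskip
This holds for the separable kernels of \cite{MCA20}, whose eigenvalues $\lambda_{ab}$ also factorize, and for every kernel which is diagonal in the Fourier basis. We picture $\NN$ as a table with columns $a$ and rows $b$. Each row and each column carries a kernel:
\[
K_I^{b}(u,u')=\sum_a\lambda_{ab}\,\phi_a(u)\overline{\phi_a(u')},\qquad
K_{I^c}^{a}(v,v')=\sum_b\lambda_{ab}\,\psi_b(v)\overline{\psi_b(v')}.
\]

An \emph{$I$-splitting} of $\XX$ is a random partition $(\bR_b)_{b\in\NN_{I^c}}$ of $\XX$ such that the processes $P_I\bR_b$ are independent and $P_I\bR_b\sim\DPP_{B_I}(K_I^b)$. Blocks may be empty, and the partition may use auxiliary randomness. An $I^c$-splitting $(\bC_a)_{a\in\NN_I}$ is defined in the same way from the kernels $K^a_{I^c}$. For separable kernels, both exist by \cite[Section~2.2 and Appendix~C]{MCA20}. Two splittings are \emph{crossed} if, almost surely,
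\[
|\bR_b\cap\bC_a|\le1\qquad\text{for all }a,b .
\]

\section{Splittings of a DPP}\label{sec:main}

\subsection{One projection}

We first explain how to split a given realization. Let $E$ and $z_k=(u_k,v_k)$, $k\le N$, be as in \eqref{eq:mixture}. The usual simulation algorithm \cite{HKPV06} provides them in this form. Start from the matrix $M=[\phi_a(u_k)\psi_b(v_k)]_{k\le N,\,(a,b)\in E}$ and do the following for $k=1,\dots,N$.
\begin{enumerate}
\item For each row $l$ of $E$, compute $c_l=\sum_{a:(a,l)\in E}\phi_a(u_k)\,(M^{-1})_{(a,l),k}$.
\item Set $b_k=l$ with probability proportional to $|c_l|^2$.
\item For all $(a,b)\in E$, replace $M_{k,(a,b)}$ by $\phi_a(u_k)\mathbf 1\{b=b_k\}$.
\end{enumerate}

\begin{proposition}\label{prop:algo}
Let $\XX\sim\DPP_B(K)$, where $K$ satisfies \eqref{hyp:P}. The above procedure is almost surely well defined and takes $O(N^3)$ arithmetic operations. The sets $\bR_b=\{z_k:b_k=b\}$ form an $I$-splitting of $\XX$.
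\end{proposition}

The procedure trades the discarded coordinates for labels, one point at a time. It adapts to determinants the gate-by-gate sampler of Bravyi, Gosset and Liu \cite{BGL22}. Running it once for $I$ and once for $I^c$ gives two splittings, but no control of how their blocks intersect.

\subsection{Two complementary projections}

\noindent\textbf{Assumption \eqref{hyp:S}.} The kernel satisfies \eqref{hyp:P} and, for all $a\ne a'$ and $b\neq b'$,
\begin{equation}\label{hyp:S}\tag{$S[I]$}
\lambda_{ab}\lambda_{a'b'}(1-\lambda_{ab'})(1-\lambda_{a'b})
=\lambda_{ab'}\lambda_{a'b}(1-\lambda_{ab})(1-\lambda_{a'b'}).
\end{equation}

A \emph{switch} of a set $F\subseteq\NN$ is a rectangle $\{a,a'\}\times\{b,b'\}$ whose intersection with $F$ is exactly one of its two diagonals. Assumption~\eqref{hyp:S} says that exchanging these diagonals does not change the probability that $E=F$. For a projection kernel it says that $E$ has no switch. Equivalently, the rows $\{a:(a,b)\in E\}$ are \emph{nested}, that is, totally ordered by inclusion. Rectangles are the simplest case.

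\begin{theorem}\label{thm:main}
Let $\XX\sim\DPP_B(K)$, where $K$ satisfies \eqref{hyp:S}. Then $\XX$ has an $I$-splitting $(\bR_b)$ and an $I^c$-splitting $(\bC_a)$ which are crossed.

If $K$ is moreover a projection kernel with frequency set $E$, they can be chosen so that:
\begin{enumerate}
\item[(i)] $\bR_b\cap\bC_a$ is a single point $z_{ab}$ if $(a,b)\in E$, and is empty otherwise;
\item[(ii)] the point processes $P_I\bR_b$, $b\in\NN_{I^c}$, and $P_{I^c}\bC_a$, $a\in\NN_I$, are mutually independent.
\end{enumerate}
\end{theorem}

In (ii), rows and columns are unordered sets. Thus $\XX$ is obtained by drawing these sets independently, and then distributing each of them over the cells of its own row or column. All the dependence lies in this last step. In particular $\XX_I$ and $\XX_{I^c}$ are independent. That consequence can already be read from skew Howe duality; the content of the theorem is the array.

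\subsection{All the coordinates}

Suppose now that $\NN=\NN_1\times\dots\times\NN_d$ and $\varphi_j(z)=\prod_i\phi^{(i)}_{j_i}(z_i)$, where each family $\phi^{(i)}$ is orthonormal in $L^2(B_i)$. An $\{i\}$-splitting then has one block for each line of $\NN$ parallel to the $i$th axis.

\begin{theorem}\label{thm:d}
In this setting, let $d\geq2$ and $\XX\sim\DPP_B(K)$, where $K$ satisfies $(S[\{i\}])$ for every $i\in\overline d$. Then $\XX$ has $\{i\}$-splittings $(\bT_{i,l})_l$, $i\in\overline d$, which are pairwise crossed. If $K$ is a projection kernel, they can be chosen so that the one-dimensional processes $P_{\{i\}}\bT_{i,l}$, over all $i$ and $l$, are mutually independent.
\end{theorem}

\subsection{The role of Assumption \texorpdfstring{\eqref{hyp:S}}{(S[I])}}

\begin{proposition}\label{prop:converse}
(a) Let $B=[0,1]^d$ and $\XX\sim\DPP_B(K)$, where $K(z,z')=\sum_{j\in E}\e{2\ii\pi\langle j,z-z'\rangle}$ for a finite set $E\subset\ZZ^d$. For non-zero $h\in\ZZ^I$ and $h'\in\ZZ^{I^c}$, put
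\[
U_h=\Bigl|\sum_{(u,v)\in\XX}\e{2\ii\pi\langle h,u\rangle}\Bigr|^2,\qquad
V_{h'}=\Bigl|\sum_{(u,v)\in\XX}\e{2\ii\pi\langle h',v\rangle}\Bigr|^2 .
\]
Then
\begin{equation}\label{eq:cov}
\mathrm{Cov}(U_h,V_{h'})=-\#\bigl\{(a,b):\{a,a+h\}\times\{b,b+h'\}\text{ is a switch of }E\bigr\}.
\end{equation}
Hence splittings satisfying (i) and (ii) of Theorem~\ref{thm:main} exist if and only if the rows of $E$ are nested.

(b) There is a continuous projection kernel of rank two on $[0,1]^2$, satisfying $(P[\{1\}])$, for which no pair of splittings satisfies (i).
\end{proposition}

Part (a) shows that the assumption is sharp for Fourier projection kernels. Part (b) shows that an array indexed by $E$ may fail to exist even when rows and columns are allowed to be dependent.

\section{Examples}\label{sec:ex}

\subsection{Dirichlet kernels}

The $(N,d)$-Dirichlet DPP of \cite{MCA20} corresponds to the Fourier basis and to the box $E=\prod_i\{0,\dots,n_i-1\}$, with $N=\prod_in_i$. It satisfies \eqref{hyp:S} for every $I$. By Theorem~\ref{thm:d}, its points can be divided, for each $i$, into $N/n_i$ groups whose $i$th coordinates are $\CUE(n_i)$ samples. Two distinct groups share at most one point, and the $\sum_iN/n_i$ samples are independent.

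For $d=2$ and $(n_1,n_2)=(n,m)$, this is the grid announced in the introduction. The orders inside rows and columns matter. Suppose that they were chosen uniformly and independently. Only pairs of cells in different rows and different columns would contribute to the pair correlation function on the diagonal, which would equal $(1-1/n)(1-1/m)$. For the Dirichlet DPP it equals $0$. Reordering within rows and columns is therefore enough to create the full planar repulsion.

\subsection{Other frequency sets}

Any finite set $E=\{j:\sum_i\varepsilon_i(j_i)\le t\}$, where the $\varepsilon_i$ are real functions, has nested rows for every $I$. This includes balls, simplices and hyperbolic crosses.

It also avoids the need, noted in \cite{MCA20}, for $N$ to factorize well. Take $\theta\in\RR^d$ with $1,\theta_1,\dots,\theta_d$ rationally independent, and let $E$ consist of the $N$ points of $\ZZ^d$ nearest to $\theta$. There are no ties, and $E$ meets each axis-parallel line in consecutive frequencies. For every $N$, Theorem~\ref{thm:d} thus gives a homogeneous $N$-point DPP made of independent CUE samples of various sizes.

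With Hermite functions on $\RR^2$ and $E=\{(a,b):a,b\geq0,\ a+b<n\}$, $\XX$ describes free fermions filling $n$ shells of a harmonic trap. Its points fill a staircase. The abscissas in the rows are the spectra of GUE matrices of sizes $n,n-1,\dots,1$, so are the ordinates in the columns, and the $2n$ spectra are independent.

\subsection{Kernels which are not projections}

For a separable kernel, write $\lambda_{ab}=\lambda_a\mu_b$. The difference between the two sides of \eqref{hyp:S} is
\[
\lambda_a\lambda_{a'}\mu_b\mu_{b'}(\lambda_a-\lambda_{a'})(\mu_b-\mu_{b'}).
\]
So \eqref{hyp:S} holds exactly when one of the two factors is a multiple of a projection kernel. This includes the $\alpha$-DPP case of \cite{MCA20}, in which $K_{I^c}$ is a projection kernel and $K_I$ is arbitrary.

Assumption~\eqref{hyp:S} also holds when $K=L(1+L)^{-1}$ and $L$ is separable, since the odds $\lambda_{ab}/(1-\lambda_{ab})$ then factorize. These are the continuous versions of the Kronecker DPPs of \cite{MS16}. Hence Theorems~\ref{thm:main} and~\ref{thm:d} apply to the Gaussian and $L^1$-Exponential functions of \cite{MCA20} when these are used as $L$. When they are used as $K$, only Proposition~\ref{prop:algo} applies.

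\section{Application to Monte-Carlo integration}\label{sec:MC}

Let $\XX$ be an $(N,d)$-Dirichlet DPP, let $n=\prod_{i\in I}n_i$, and suppose that $m=N/n\ge2$. For a real $f_I\in L^2(B_I)$, the estimator of $\int f_I$ studied in \cite{MCA20,CMA21} is $\widehat\mu=N^{-1}\sum_{u\in\XX_I}f_I(u)$. Any $I$-splitting gives
\[
\widehat\mu=\frac1m\sum_b\widehat\mu_b,\qquad \widehat\mu_b=\frac1n\sum_{u\in P_I\bR_b}f_I(u),
\]
where $b$ runs over the $m$ non-empty rows. The $\widehat\mu_b$ are independent, identically distributed and unbiased. Consequently
\[
\widehat V=\frac1{m(m-1)}\sum_b(\widehat\mu_b-\widehat\mu)^2
\]
is an unbiased estimator of $\mathrm{Var}(\widehat\mu)$, with no smoothness assumption on $f_I$. By Proposition~\ref{prop:algo}, it can be computed after the inactive factors have been identified, without evaluating $f_I$ again.

Theorem~\ref{thm:main} provides one layout which does this for both groups of factors. Its rows give $m$ replicates for any function of $u$, its columns give $n$ replicates for any function of $v$, and all $m+n$ replicates are independent.

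\section*{Conclusion}

When the kernel is a product of two projection kernels, the two superpositions found in \cite{MCA20} are the independent rows and columns of a single array. For Fourier projection kernels, such an array exists exactly when the frequency set has nested rows.

Three questions remain open. We do not know whether crossed splittings exist for every separable kernel, in particular for the Gaussian one. For $d\ge3$, we do not know whether the blocks in Theorem~\ref{thm:d} can be taken to be the lines of one $d$-dimensional array. Finally, our crossed splittings come from a flow problem of factorial size, and it would be useful to compute them as cheaply as a single splitting.

\appendix

\section{Proof of Proposition~\ref{prop:algo}}\label{app:algo}

We treat labels as additional locations. Extend $\phi_a$ to the disjoint union of $B_I$ and $\NN_I$ by setting $\phi_a(a')=\mathbf 1\{a=a'\}$. The family $(\phi_a)$ is orthonormal on $B_I$, and also on $\NN_I$ with counting measure. Extend $\psi_b$ in the same way. For $E\subseteq\NN$ with $|E|=N$, and for $N$-tuples $s,t$ of extended locations, put
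\begin{equation}\label{eq:pE}
p_E(s,t)=\frac1{N!}\,\bigl|\det[\phi_a(s_k)\psi_b(t_k)]_{k\le N,\ (a,b)\in E}\bigr|^2 .
\end{equation}
In Appendices~\ref{app:algo} and~\ref{app:main}, bold letters $\mathbf u,\mathbf v,\mathbf a,\mathbf b$ denote elements of $B_I^N$, $B_{I^c}^N$, $\NN_I^N$ and $\NN_{I^c}^N$. Thus $p_E(\mathbf u,\mathbf v)$ is the density \eqref{eq:mixture}. Also, $p_E(\mathbf a,\mathbf b)$ is non-zero only if the pairs $(a_k,b_k)$ enumerate $E$.

\begin{lemma}\label{lem:rows}
Let $E$ be the random set in \eqref{eq:mixture} and, given $E$, let $(\mathbf u,\mathbf b)$ have density $p_E$. Then the sets $\{u_k:b_k=l\}$, $l\in\NN_{I^c}$, are independent, with laws $\DPP_{B_I}(K_I^l)$. The symmetric statement holds for $(\mathbf a,\mathbf v)$.
\end{lemma}

\begin{proof}
Let $E^l=\{a:(a,l)\in E\}$. For $t=\mathbf b$, the matrix in \eqref{eq:pE} is block diagonal up to permutations, with blocks $[\phi_a(u_k)]_{k:b_k=l,\ a\in E^l}$. Its determinant vanishes unless each $l$ occurs $|E^l|$ times in $\mathbf b$. In that case its modulus is the product of the moduli of the block determinants. Given $E$, the sets $\{u_k:b_k=l\}$ are therefore independent projection DPPs with frequency sets $E^l$. The sets $E^l$ are independent, and $E^l$ contains each $a$ independently with probability $\lambda_{al}$. We conclude by applying \eqref{eq:mixture} to each kernel $K_I^l$.
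\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
Condition on $E$ and let
\[
t^{(k)}=(b_1,\dots,b_k,v_{k+1},\dots,v_N).
\]
We show by induction that $(\mathbf u,t^{(k)})$ has density $p_E$. This holds for $k=0$. Assume it for $k-1$. Before step $k$, $M$ is the matrix in \eqref{eq:pE} evaluated at $(\mathbf u,t^{(k-1)})$, so it is almost surely invertible.

Expand the determinant in \eqref{eq:pE} along the entries of index $k$. As a function of $t_k$, it equals $\sum_l\xi_l\psi_l(t_k)$, where $\xi_l$ does not depend on $t_k$. By the cofactor formula, $\xi_l=c_l\det M$. Integrating out $v_k$, the remaining variables have density $\sum_l|\xi_l|^2/N!$. The label $b_k=l$ is then drawn with probability $|\xi_l|^2/\sum_{l'}|\xi_{l'}|^2$, which does not depend on $v_k$. The new joint density is $|\xi_l|^2/N!$, which is $p_E$ at $t_k=l$.

For $k=N$, Lemma~\ref{lem:rows} shows that the output is an $I$-splitting. The first inversion of $M$ costs $O(N^3)$. Each step changes $M$ by a matrix of rank one, so $M^{-1}$ is updated in $O(N^2)$ operations.
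\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma is a variant of \cite[Theorem~3]{Aaronson04} for general resolutions of the identity.

\begin{lemma}\label{lem:flow}
Let $(F_i)$ and $(G_j)$ be finite families of positive semidefinite matrices with $\sum_iF_i=\sum_jG_j=\Id$. Let $\varrho$ be positive semidefinite with trace one. Then the probability vectors $(\tr\,\varrho F_i)_i$ and $(\tr\,\varrho G_j)_j$ have a coupling supported on $\{(i,j):\tr\,F_iG_j>0\}$. It can be chosen as a Borel function of $\varrho$.
\end{lemma}

\begin{proof}
We use the finite form of Strassen's theorem \cite{Strassen65}, or equivalently the max-flow min-cut theorem. It states that two probability vectors $\mu,\nu$ have a coupling supported on a set $\Gamma$ if and only if $\mu(S)+\nu(T)\le1$ whenever $S\times T$ is disjoint from $\Gamma$.

For such $S$ and $T$, put $F=\sum_{i\in S}F_i$ and $G=\sum_{j\in T}G_j$. Then $\tr\,FG=0$, so $F$ and $G$ have orthogonal ranges. As $F\le\Id$ and $G\le\Id$, we get $F+G\le\Id$ and hence $\tr\,\varrho F+\tr\,\varrho G\le1$.

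The admissible couplings form a non-empty polytope. Its element of least Euclidean norm is a semi-algebraic, hence Borel, function of $\varrho$.
\end{proof}

We also need standard facts on the symmetric group $S_N$ \cite[Lectures~2--4]{FH91}. Each of its irreducible complex representations $\pi$ can be realized by real orthogonal matrices, of size $D_\pi$ say. For these realizations,
\begin{align}
\sum_\pi D_\pi\,\tr\bigl(\pi(\sigma)\pi(\tau)^\top\bigr)&=N!\,\mathbf 1\{\sigma=\tau\},\label{eq:planch}\\
\sum_{\sigma\in S_N}\pi(\sigma)_{ij}\,\pi(\sigma)_{i'j'}&=\frac{N!}{D_\pi}\,\mathbf 1\{i=i',\ j=j'\}.\label{eq:schur}
\end{align}
Here $\top$ is transposition without conjugation, which preserves positive semidefiniteness. The group acts on $N$-tuples by $(\sigma s)_k=s_{\sigma^{-1}(k)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to construct a labelled copy of $\XX$. Labels for a given realization are then drawn from their conditional law.

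\medskip\noindent\emph{Step 1: conditioning on the margins.}
The margins of a finite set $F\subseteq\NN$ are the numbers of its elements in each row and in each column. Ryser's interchange theorem \cite{Ryser57} states that two sets with the same margins are connected by finitely many exchanges of the diagonals of a switch. By \eqref{hyp:S}, such an exchange preserves
\[
\mathbb P(E=F)=\prod_{j\in F}\lambda_j\prod_{j\notin F}(1-\lambda_j).
\]
Given its margins, $E$ is therefore uniform on the finite class $\mathcal E$ of all sets with these margins. Fix such a class, made of sets of size $N\ge1$, and put $p=|\mathcal E|^{-1}\sum_{F\in\mathcal E}p_F$.

We shall construct $\mathbf u,\mathbf v,\mathbf a,\mathbf b$ and a permutation $\gamma\in S_N$ such that
\begin{equation}\label{eq:goal}
\begin{gathered}
(\mathbf u,\gamma\mathbf v),\ (\mathbf u,\mathbf b)\text{ and }(\mathbf a,\mathbf v)\text{ each have density }p,\\
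p(\gamma\mathbf a,\mathbf b)>0\text{ almost surely.}
\end{gathered}
\end{equation}
Give the point $(u_k,(\gamma\mathbf v)_k)$ the column label $(\gamma\mathbf a)_k$ and the row label $b_k$, and average over the margins. By \eqref{eq:mixture}, the points form a $\DPP_B(K)$. The projected rows are the sets $\{u_k:b_k=l\}$. The projected columns are the sets $\{v_k:a_k=l\}$, because $\gamma$ permutes $\mathbf a$ and $\mathbf v$ together. By Lemma~\ref{lem:rows}, rows and columns are two splittings. Finally, $p(\gamma\mathbf a,\mathbf b)>0$ means that the pairs of labels are distinct and form an element of $\mathcal E$. So \eqref{eq:goal} implies that the splittings are crossed.

\medskip\noindent\emph{Step 2: a decomposition of $p$.}
Let $\mathcal A\subseteq\NN_I^N$ be the set of words in which each letter occurs as often as the column margins prescribe. Define $\mathcal B\subseteq\NN_{I^c}^N$ likewise from the row margins. For a word $w$, write $\phi_w(s)=\prod_k\phi_{w_k}(s_k)$, and similarly for $\psi$. Put
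\[
f_s(\sigma)=\sum_{w\in\mathcal A}\phi_{\sigma w}(s)\overline{\phi_w(s)},\qquad
g_t(\sigma)=\sgn(\sigma)\sum_{w'\in\mathcal B}\psi_{\sigma w'}(t)\overline{\psi_{w'}(t)}.
\]
For $(w,w')\in\mathcal A\times\mathcal B$, the sum $\sum_\sigma\sgn(\sigma)\phi_{\sigma w}(s)\psi_{\sigma w'}(t)$ is the determinant of $[\phi_{w_i}(s_k)\psi_{w'_i}(t_k)]_{k,i}$. It vanishes unless the pairs $(w_i,w_i')$ are distinct. Each element of $\mathcal E$ is enumerated by exactly $N!$ pairs $(w,w')$. Summing the squared moduli gives
\[
N!^2\,|\mathcal E|\,p(s,t)=\sum_{\sigma,\tau}f_s(\sigma\tau^{-1})\,g_t(\sigma\tau^{-1})=N!\sum_\sigma f_s(\sigma)g_t(\sigma).
\]
Set $\widehat f_s(\pi)=\sum_\sigma f_s(\sigma)\pi(\sigma)$ and $\widehat g_t(\pi)=\sum_\sigma g_t(\sigma)\pi(\sigma)$. By \eqref{eq:planch},
\begin{equation}\label{eq:dec0}
p(s,t)=\frac1{N!^2\,|\mathcal E|}\sum_\pi D_\pi\,\tr\bigl(\widehat f_s(\pi)\,\widehat g_t(\pi)^\top\bigr).
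\end{equation}

We record three properties of $\widehat f$. They also hold for $\widehat g$, by the same arguments applied to the representation $\sgn\cdot\pi$.

First, $\widehat f_s(\pi)$ is positive semidefinite. Indeed, it equals $N!^{-1}\sum_{w\in\mathcal A}Z_wZ_w^*$ with $Z_w=\sum_\sigma\phi_{\sigma w}(s)\pi(\sigma)$.

Second, $\phi_{w}(\gamma s)=\phi_{\gamma^{-1}w}(s)$ gives $f_{\gamma s}(\sigma)=f_s(\gamma^{-1}\sigma\gamma)$. Hence $\widehat f_{\gamma s}(\pi)=\pi(\gamma)\widehat f_s(\pi)\pi(\gamma)^\top$.

Third, by orthonormality, $\int f_{\mathbf u}(\sigma)\,\de\mathbf u$ and $\sum_{\mathbf a}f_{\mathbf a}(\sigma)$ both equal the number of words of $\mathcal A$ fixed by $\sigma$. This is the character of the permutation representation on $\mathcal A$. Let $k_\pi$ be the multiplicity of $\pi$ in that representation. Schur's lemma gives
\[
\int_{B_I^N}\widehat f_{\mathbf u}(\pi)\,\de\mathbf u=\sum_{\mathbf a\in\mathcal A}\widehat f_{\mathbf a}(\pi)=\frac{N!\,k_\pi}{D_\pi}\,\Id ,
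\]
where we used $f_{\mathbf a}=0$ for $\mathbf a\notin\mathcal A$. For $\widehat g$, the integer $k_\pi$ is replaced by the multiplicity $k'_\pi$ of $\sgn\cdot\pi$ in the permutation representation on $\mathcal B$.

From now on, $s$ is of type $\mathbf u$ or $\mathbf a$, and $t$ is of type $\mathbf v$ or $\mathbf b$. If $k_\pi k'_\pi=0$, the first and third properties show that the term $\pi$ in \eqref{eq:dec0} vanishes almost everywhere on each of the four resulting spaces. Otherwise, put
\[
A_\pi(s)=\frac{D_\pi}{N!\,k_\pi}\widehat f_s(\pi),\quad
C_\pi(t)=\frac{D_\pi}{N!\,k'_\pi}\widehat g_t(\pi),\quad
q_\pi(s,t)=\frac{\tr\bigl(A_\pi(s)C_\pi(t)^\top\bigr)}{D_\pi}.
\]
The matrices $A_\pi$ and $C_\pi$ are positive semidefinite, and they integrate or sum to $\Id$. So $q_\pi$ is a probability density on each of the four spaces, and \eqref{eq:dec0} becomes
\begin{equation}\label{eq:dec}
p=\sum_{\pi:\,k_\pi k'_\pi>0}\frac{k_\pi k'_\pi}{|\mathcal E|}\,q_\pi .
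\end{equation}
This holds almost everywhere, and everywhere on the discrete space of pairs $(\mathbf a,\mathbf b)$. Integrating, we find the classical identity
\begin{equation}\label{eq:count}
\sum_\pi k_\pi k'_\pi=|\mathcal E|.
\end{equation}
Draw $\pi$ with probability $k_\pi k'_\pi/|\mathcal E|$. By \eqref{eq:dec}, it is enough to achieve \eqref{eq:goal} with $q_\pi$ in place of $p$. We now drop the index $\pi$ from $A$, $C$, $D$ and $q$.

\medskip\noindent\emph{Step 3: two resolutions of the identity.}
Let $(e_i)$ be the canonical basis of $\CC^D$ and let $\omega_\gamma=\sum_{i,j}\pi(\gamma)_{ij}\,e_i\otimes e_j$. On $\CC^D\otimes\CC^D$, define
\[
F_{\mathbf b,\mathbf a}=C(\mathbf b)^\top\otimes A(\mathbf a)^\top,\qquad
G_\gamma=\frac D{N!}\,\omega_\gamma\omega_\gamma^\top ,
\]
for $(\mathbf b,\mathbf a)\in\mathcal B\times\mathcal A$ and $\gamma\in S_N$. Both families are positive semidefinite. The first sums to $\Id$ by Step~2, and the second by \eqref{eq:schur}. For any $D\times D$ matrices $Q$ and $Q'$, expanding in coordinates gives
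\[
\omega_\gamma^\top(Q\otimes Q')\,\omega_\gamma=\tr\Bigl(Q\,\bigl(\pi(\gamma)Q'\pi(\gamma)^\top\bigr)^\top\Bigr).
\]
Together with the second property in Step~2, this yields
\begin{align}
\tr\bigl(G_\gamma\,(A(\mathbf u)\otimes C(\mathbf v))\bigr)&=\frac{D^2}{N!}\,q(\mathbf u,\gamma\mathbf v),\label{eq:t1}\\
\tr\bigl(G_\gamma\,F_{\mathbf b,\mathbf a}\bigr)&=\frac{D^2}{N!}\,q(\gamma\mathbf a,\mathbf b).\label{eq:t2}
\end{align}
Since the trace of a tensor product factorizes, we also have
\begin{equation}\label{eq:t3}
\tr\bigl(F_{\mathbf b,\mathbf a}\,(A(\mathbf u)\otimes C(\mathbf v))\bigr)=D^2\,q(\mathbf u,\mathbf b)\,q(\mathbf a,\mathbf v).
\end{equation}

\medskip\noindent\emph{Step 4: the coupling.}
Draw $\mathbf u$ and $\mathbf v$ independently, with densities $\tr A(\mathbf u)/D$ and $\tr\,C(\mathbf v)/D$. Given them, draw $((\mathbf b,\mathbf a),\gamma)$ from the coupling of Lemma~\ref{lem:flow}, applied to the two families of Step~3 and to
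\[
\varrho=\frac{A(\mathbf u)\otimes C(\mathbf v)}{\tr A(\mathbf u)\;\tr\,C(\mathbf v)} .
\]
By \eqref{eq:t1}, $(\mathbf u,\mathbf v,\gamma)$ has density $q(\mathbf u,\gamma\mathbf v)/N!$, so $(\mathbf u,\gamma\mathbf v)$ has density $q$. By \eqref{eq:t3}, the pairs $(\mathbf u,\mathbf b)$ and $(\mathbf a,\mathbf v)$ are independent and each has density $q$. By \eqref{eq:t2} and the support of the coupling, $q(\gamma\mathbf a,\mathbf b)>0$ almost surely. This proves \eqref{eq:goal}, and hence the first assertion of the theorem.

\medskip\noindent\emph{Step 5: projection kernels.}
If $K$ is a projection kernel, $E$ is deterministic, and Step~1 shows that $\mathcal E=\{E\}$. The labels then enumerate $E$, which is (i). By \eqref{eq:count}, exactly one $\pi$ has $k_\pi k'_\pi>0$. Neither the margins nor $\pi$ are random, so $(\mathbf u,\mathbf b)$ and $(\mathbf a,\mathbf v)$ are unconditionally independent. The first pair determines the projected rows and the second determines the projected columns. Each of these two families is independent by Lemma~\ref{lem:rows}, and (ii) follows.
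\end{proof}

\section{Proof of Theorem~\ref{thm:d}}

\begin{proof}
We use induction on $d$. The case $d=2$ is Theorem~\ref{thm:main}. For $d\ge3$, apply that theorem with $I=\{1,\dots,d-1\}$, which is allowed because $(S[I])$ is the same condition as $(S[\{d\}])$. Set $\bT_{d,a}=\bC_a$.

The processes $\YY_b=P_I\bR_b$, $b\in\NN_d$, are independent DPPs on $B_I$. The eigenvalues of $\YY_b$ are the $\lambda_j$ with $j_d=b$. For $i<d$, the equations $(S[\{i\}])$ for these eigenvalues are among those assumed for $K$. By induction, each $\YY_b$ has pairwise crossed $\{i\}$-splittings, $i<d$. Draw them from their conditional law given $\YY_b$, with fresh randomness for each $b$. By \eqref{eq:mixture}, $P_I$ is almost surely injective on $\XX$. So the block of index $l$ in the $\{i\}$-splitting of $\YY_b$ lifts to a subset $\bT_{i,(l,b)}$ of $\bR_b$.

The split processes $\YY_b$ are independent over $b$. Hence $(\bT_{i,(l,b)})_{l,b}$ is an $\{i\}$-splitting of $\XX$ for each $i<d$. Two blocks in different directions $i,i'<d$ are disjoint if they lie in different sets $\bR_b$, and otherwise share at most one point by induction. A block $\bT_{i,(l,b)}$ meets $\bT_{d,a}$ inside $\bR_b\cap\bC_a$, which has at most one point.

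If $K$ is a projection kernel, so is the kernel of each $\YY_b$. By Theorem~\ref{thm:main}(ii), the $\YY_b$ and the $P_{\{d\}}\bC_a$ are mutually independent. By induction, the projected blocks within each $\YY_b$ are mutually independent. The last assertion follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
(a) For $F\subset\ZZ^d$ with $N=|E|$ elements $j_1,\dots,j_N$, listed in some fixed order, let $\Delta_F=N!^{-1/2}\det[\e{2\ii\pi\langle j_i,z_k\rangle}]_{k,i}$. These functions are orthonormal in $L^2(B^N)$, and the points of $\XX$ have density $|\Delta_E|^2$.

Multiplying such a determinant by $\sum_k\e{2\ii\pi\langle h,u_k\rangle}$ gives the sum of the $N$ determinants in which one frequency is shifted by $(h,0)$. Therefore $U_h\Delta_E$ equals $N\Delta_E$ plus a sum over ordered pairs of distinct elements of $E$. In each term of this sum, the first element is shifted by $(h,0)$ and the second by $-(h,0)$. The same holds for $V_{h'}\Delta_E$, with $(0,h')$ in place of $(h,0)$. Expanding $\langle U_h\Delta_E,V_{h'}\Delta_E\rangle$ over the $\Delta_F$, the term $F=E$ is the product of the two means. Thus
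\[
\mathrm{Cov}(U_h,V_{h'})=\sum_{F\ne E}\langle U_h\Delta_E,\Delta_F\rangle\,\langle\Delta_F,V_{h'}\Delta_E\rangle .
\]

Suppose that the term $F$ is non-zero. Then $|E\setminus F|\le2$. The first factor forces $F$ to have the row margins of $E$, and the second forces it to have the column margins of $E$. It follows that
\[
E\setminus F=\{(a,b),(a',b')\},\qquad F\setminus E=\{(a',b),(a,b')\}
\]
for some $a\ne a'$ and $b\ne b'$, so $F$ comes from a switch of $E$. The two shifted elements must be those of $E\setminus F$.

In $U_h\Delta_E$, the set $F$ occurs only if $a'-a=\pm h$. It then occurs once, with $(a,b),(a',b')$ replaced in this order by $(a',b),(a,b')$. In $V_{h'}\Delta_E$, it occurs only if $b'-b=\pm h'$. It then occurs once, with the same two elements replaced by $(a,b'),(a',b)$. The two lists differ by a transposition, so the term equals $-1$. This proves \eqref{eq:cov}.

If $E$ has a switch, \eqref{eq:cov} is negative for some $h,h'$. Then $\XX_I$ and $\XX_{I^c}$ are dependent, which excludes (ii). If $E$ has no switch, Theorem~\ref{thm:main} applies.

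\medskip
(b) Let $\eta_1,\eta_2,\eta_3$ be real continuous functions of unit $L^2$ norm, supported in disjoint intervals $J_1,J_2,J_3\subset[0,1]$. Take $E=\{(1,1),(2,2)\}$ and the two orthonormal pairs
\begin{align*}
\phi_1&=\tfrac13(2\eta_1+\eta_2+2\eta_3),&\phi_2&=\tfrac13(\eta_1+2\eta_2-2\eta_3),\\
\psi_1&=\tfrac1{\sqrt{17}}(4\eta_1+\eta_2),&\psi_2&=\tfrac1{\sqrt{17}}(-\eta_1+4\eta_2).
\end{align*}
Let $\Omega$ be the event that $\XX$ has one point in $J_1\times J_2$ and the other in $J_2\times J_1$. By \eqref{eq:mixture},
\[
\mathbb P(\Omega)=\Bigl(\frac{16+4}{9\cdot17}\Bigr)^2=\frac{400}{153^2}.
\]

Suppose that two splittings satisfy (i), and write $z_{11}=(u_1,v_1)$ and $z_{22}=(u_2,v_2)$. Then $u_1,u_2$ are independent with densities $\phi_1^2,\phi_2^2$, and $v_1,v_2$ are independent with densities $\psi_1^2,\psi_2^2$. On $\Omega$, either $(u_1,u_2)\in J_2\times J_1$ or $(v_1,v_2)\in J_2\times J_1$. Hence
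\[
\mathbb P(\Omega)\le\frac1{9^2}+\frac1{17^2}=\frac{370}{153^2},
\]
a contradiction.
\end{proof}

\end{document}
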